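# MINIMAX KERNEL ESTIMATION OF A TIME-DEPENDENT COEFFICIENT IN PARABOLIC SPDE'S THAT NEED NOT BE DIAGONALIZABLE

Claude

*Autonomous unpublished manuscript*

We estimate a Hölder-smooth, time-dependent coefficient of a linear stochastic parabolic equation from the first $N$ Fourier coefficients of the solution. The noise is additive and white, and the initial condition is deterministic. The equation is either diagonalizable or has a strongly elliptic operator with known smooth spatial coefficients. In the second case the operators need not commute, and the Fourier basis may come from any self-adjoint strongly elliptic operator of the same order. Under the order condition that is necessary for consistency, critical case included, a kernel estimator attains the minimax mean-square rate at interior times. We also find the exact asymptotic constant of the minimax risk in the uniform norm on interior time intervals.

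## 1. Introduction

Stochastic parabolic equations are used to model heat transport, the spread of tracers and spatial population dynamics. The diffusivity, velocity or reaction rate in such a model often changes with time. This leads to the equation

$$du(t)=(A_0+\theta(t)A_1)u(t)\,dt+dW(t),\qquad 0<t\le T,$$

on a $d$-dimensional region, with known differential operators $A_0,A_1$ and an unknown function $\theta$. In the spectral approach, one observes $N$ Fourier coefficients of $u$ and lets $N\to\infty$, with $T$ and the noise level fixed. Let $m_1$ be the order of $A_1$, let $2m$ be the order of the equation, and put

$$q=\frac{2(m_1-m)}d,\qquad \Psi_N=\sum_{k=1}^Nk^q .$$

Thus $\Psi_N$ has order $N^{q+1}$ if $q>-1$, has order $\log N$ if $q=-1$, and is bounded if $q<-1$.

For a constant coefficient in a diagonalizable equation, Huebner and Rozovskii (1995) showed that maximum likelihood is consistent exactly when $q\ge-1$. For a coefficient of Hölder smoothness $\beta$, Theorem 3.1 of Huebner and Lototsky (2000a) gives a kernel estimator with pointwise mean-square error

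$$O\big(N^{-2\beta(q+1)/(4\beta+1)}\big).$$

That theorem requires a diagonalizable equation, $q>-1$, and no cancellation in the sum of the eigenvalues of $A_1$. Huebner and Lototsky (2000b) proved consistency and asymptotic normality of a sieve estimator, again in the diagonalizable case. Cialenco (2018) surveys the subject.

Without diagonalizability, the drift of the observed modes depends on the unobserved ones. For constant coefficients, such equations were studied by Huebner, Lototsky and Rozovskii (1997) through Galerkin approximations, and by Lototsky and Rozovskii (1999) on compact manifolds. In the related problem of a space-dependent diffusivity, Guo, Cialenco and Zhong (2026) isolate the bias caused by the unobserved modes and leave its control open. Minimax results for other observation schemes are due to Altmeyer and Reiß (2021), Altmeyer, Tiepner and Wahl (2024), and Pasemann and Reiß (2025).

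We improve the kernel theorem of Huebner and Lototsky in three ways. The results hold for $q\ge-1$, for every $\beta>0$, and at times away from $0$ and $T$.

1. We obtain the mean-square rate $\Psi_N^{-2\beta/(2\beta+1)}$ and prove that no estimator has a better one. The critical case $q=-1$ is covered, and no sign condition is placed on $A_1$.
2. We determine the exact asymptotic minimax risk when the supremum over time is taken inside the expectation.
3. Both results also hold for strongly elliptic equations with smooth, non-commuting operators and initial condition in $L_2$, on closed manifolds and on smooth domains with Dirichlet conditions. The data remain the first $N$ Fourier coefficients alone.

The exponent $2\beta/(2\beta+1)$ is classical. The form of the uniform-norm constant, the optimal recovery kernel and the hypercube of alternatives come from the work of Korostelev (1993) and Donoho (1994) on regression and white noise. The main task here is to handle the unobserved modes. For the upper bounds we use test functions whose drift depends on those modes only through an error smaller than every power of $N$. For the lower bounds we show that a change of $\theta$ can be imitated exactly, on the observed modes, by shifting the noise in these modes alone, and we compute the cost of the shift.

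Section 2 describes the model. Section 3 contains the estimator, the theorem and its proof, and Section 4 gives examples. The analytic estimates are proved in the Appendix.

## 2. The model

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a smooth closed $d$-dimensional Riemannian manifold. Write $H$ for the real space $L_2(G)$, with norm $\|\cdot\|$. The differential operators $A_0,A_1$ have real coefficients, smooth on $\bar G$, and orders $m_0,m_1$. We assume $A_1\neq0$ and $2m=\max(m_0,m_1)>0$. On a domain we impose zero Dirichlet conditions. Fix a compact interval $J$ of positive length and put $A(a)=A_0+aA_1$ for $a\in J$. The equation is

$$du(t)=A(\theta(t))u(t)\,dt+dW(t),\qquad u(0)=u_0,\tag{2.1}$$

where $W$ is a cylindrical Brownian motion on $H$ and $u_0$ is deterministic.

For an orthonormal basis $\{\varphi_k\}$ of $H$, the observations are $u_k(t)=(u(t),\varphi_k)$, $k\le N$, $t\in[0,T]$. Their law is denoted by $P_\theta$. Let $\Pi$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_N$, and let $Q=1-\Pi$. The space $H^r$ is defined by the norm

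$$\|f\|_r^2=\sum_kk^{2r/d}(f,\varphi_k)^2.$$

We write $x\asymp y$ if $x/y$ lies between two positive constants, and $x\sim y$ if $x/y\to1$.

Throughout, **one** of the following two conditions is assumed.

**(D)** $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$. For large $k$, $|\nu_k|\asymp k^{m_1/d}$ and $-(\kappa_k+a\nu_k)\asymp k^{2m/d}$, uniformly in $a\in J$. Also $u_0\in H^{-s}$ for some $s$.

**(E)** For each $a\in J$, the operator $-A(a)$ is uniformly strongly elliptic of order $2m$. The $\varphi_k$ are the (Dirichlet) eigenfunctions, ordered by increasing eigenvalue, of some formally self-adjoint, uniformly strongly elliptic operator $\mathcal L$ of order $2m$ with real coefficients smooth on $\bar G$. Also $u_0\in H$.

Under (D) the $A_i$ are regarded as diagonal operators, so $A_i^*=A_i$. Under (E), $A_i^*$ is the formal adjoint. No commutation among $A_0,A_1,\mathcal L$ is required, and $A_1$ need not be elliptic or symmetric.

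Write $\beta=K+\alpha$ with an integer $K\ge0$ and $\alpha\in(0,1]$. For $L>0$, the parameter class is

$$\Theta=\{\theta\in C^K([0,T];J):[\theta]_\beta\le L\},\qquad [\theta]_\beta=\sup_{s\ne t}\frac{|\theta^{(K)}(t)-\theta^{(K)}(s)|}{|t-s|^\alpha}.$$

We use the following standard bounds, which are recalled in the Appendix. For $w\in H^{2m}$,

$$\|A_iw\|+\|A_i^*w\|\le C\|w\|_{2m},\qquad \|A_1w\|\le C\|w\|_{m_1},\qquad \|A_1^*w\|_{-m}\le C\|w\|_{m_1-m}.\tag{2.2}$$

The $A_i$ are also bounded from $H^m$ to $H^{-m}$. For a fixed, sufficiently large $c_0$, the operator

$$B(a)=c_0-A(a)-A(a)^*$$

is self-adjoint with domain $H^{2m}$. Uniformly in $a\in J$,

$$\|B(a)w\|\asymp\|w\|_{2m},\qquad (B(a)w,w)\asymp\|w\|_m^2,\qquad (B(a)^{-1}f,f)\asymp\|f\|_{-m}^2.\tag{2.3}$$

The information per unit time will be measured by

$$I_N(a)=\sum_{k=1}^N\big(B(a)^{-1}A_1^*\varphi_k,A_1^*\varphi_k\big),\qquad I_N=\min_{a\in J}I_N(a).$$

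Under (D), $I_N(a)=\sum_{k\le N}\nu_k^2/(c_0-2\kappa_k-2a\nu_k)$. In both cases, $I_N(a)\asymp\Psi_N$ when $q\ge-1$ (Lemma A.2). Since $B(a')\le(1+C|a-a'|)B(a)$,

$$I_N(a)\le(1+C|a-a'|)\,I_N(a').\tag{2.4}$$

Let $U(t,s)$ be the evolution family generated by $A(\theta(t))$, and let $\bar u(t)=U(t,0)u_0$. The solution of (2.1) is the generalized Gaussian process

$$(u(t),f)=(\bar u(t),f)+\int_0^t(U(t,s)^*f,dW(s)),\qquad f\in H,\ t>0.$$

For $f\in H^{2m}$ it satisfies $d(u,f)=(u,A(\theta(t))^*f)\,dt+d(W,f)$. Finally, put $\mathcal H=L_2((0,T);H)$ and $\mathcal G_\theta\xi(t)=\int_0^tU(t,s)\xi(s)\,ds$.

**PROPOSITION 2.1.** *Fix $\tau\in(0,T)$. The following bounds are uniform in $\theta\in\Theta$ and $t\in[\tau,T]$.*

(a) *$\|\bar u(t)\|_{2m}\le C$, and $\int_0^T\|\mathcal G_\theta\xi(s)\|_{2m}^2\,ds\le C\|\xi\|_{\mathcal H}^2$ for $\xi\in\mathcal H$.*

(b) *For $f\in H$, $\operatorname{Var}(u(t),f)\le C\|f\|_{-m}^2$. Moreover, for every $\delta>0$,*

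$$\big|\operatorname{Var}(u(t),f)-(B(\theta(t))^{-1}f,f)\big|\le\delta\|f\|_{-m}^2+C_\delta\|f\|_{-2m}^2 .$$

The proof is in the Appendix.

## 3. Main result

The drift of $u_k$ involves the unobserved quantities $(u,QA_i^*\varphi_k)$. These matter for two reasons: $k$ may be close to $N$, and $A_i^*\varphi_k$ may violate the boundary conditions. We therefore cut off both in frequency and in space.

Fix $\varepsilon\in(0,1/2)$. Under (E) on a domain, choose $\chi\in C_0^\infty(G)$ with $0\le\chi\le1$ such that $\{\chi\ne1\}$ has measure at most $\varepsilon$. In all other cases let $\chi\equiv1$. Put $N_\varepsilon=\lfloor(1-\varepsilon)N\rfloor$ and

$$\psi_k=\Pi(\chi\varphi_k)\quad(k\le N_\varepsilon),\qquad \psi_k=0\quad(N_\varepsilon<k\le N).$$

For $c\in\mathbb R^N$ we have

$$\Big\|\sum_kc_k\psi_k\Big\|\le|c|.\tag{3.1}$$

Define $\mathbb R^N$-valued processes $x,F,S$ by

$$x_k=(u,\psi_k),\qquad F_k=(u,\Pi A_0^*\psi_k),\qquad S_k=(u,\Pi A_1^*\psi_k).$$

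Each component is a known linear combination of $u_1,\dots,u_N$.

Let $R$ be a bounded, compactly supported kernel of order $K$. This means $\int R=1$ and $\int t^jR(t)\,dt=0$ for $1\le j\le K$. For $\eta\in(0,1)$, put $v_N=(1-\eta)I_N$. The estimator with bandwidth $h$ is

$$\hat\theta^N(t)=\frac1h\int_0^TR\Big(\frac{s-t}h\Big)\,\frac{S(s)\cdot\big(dx(s)-F(s)\,ds\big)}{\max(|S(s)|^2,\,v_N)}.\tag{3.2}$$

The exact constant involves the number

$$\omega_\beta=\sup\{f(0):\ f:\mathbb R\to\mathbb R,\ [f]_\beta\le1,\ \|f\|_{L_2}\le1\}.$$

For example, $\omega_1=(3/2)^{1/3}$. Below, $\inf_{\check\theta}$ is taken over all estimators based on the observations.

**THEOREM 3.1.** *Assume* (D) *or* (E). *Let $\beta,L>0$ and $0<t_1<t_2<T$.*

(i) *Let $q\ge-1$. Fix $\eta\in(0,1)$, fix a sufficiently small $\varepsilon$, and take $h\asymp\Psi_N^{-1/(2\beta+1)}$. Then*

$$\limsup_{N\to\infty}\ \Psi_N^{2\beta/(2\beta+1)}\sup_{\theta\in\Theta}\ \sup_{t\in[t_1,t_2]}E|\hat\theta^N(t)-\theta(t)|^2<\infty.$$

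(ii) *For every value of $q$ and every $t\in[t_1,t_2]$,*

$$\liminf_{N\to\infty}\ \Psi_N^{2\beta/(2\beta+1)}\inf_{\check\theta}\sup_{\theta\in\Theta}E|\check\theta(t)-\theta(t)|^2>0.$$

(iii) *Let $q\ge-1$ and*

$$r_N=\omega_\beta L^{1/(2\beta+1)}\Big(\frac{2\log I_N}{(2\beta+1)I_N}\Big)^{\beta/(2\beta+1)}.$$

*Then*

$$\lim_{N\to\infty}\ r_N^{-2}\,\inf_{\check\theta}\sup_{\theta\in\Theta}E\sup_{t\in[t_1,t_2]}|\check\theta(t)-\theta(t)|^2=1.$$

*For every $\delta>0$, an estimator of the form* (3.2) *has maximal risk at most $(1+\delta)r_N^2$ for all large $N$.*

**REMARK 3.2.** (i) Case (D) contains the setting of Theorem 3.1 in Huebner and Lototsky (2000a), because their condition (P2) confines the values of $\theta$ to an interval $J$ as in (D). Their condition (A3) on $\sum_k\nu_k$ is not needed.

(ii) Their Remark 3.2 notes that their estimator fails at $q=-1$. The theorem shows that the minimax rate there is $(\log N)^{-2\beta/(2\beta+1)}$. For $q<-1$, part (ii) shows that the minimax risk does not tend to zero.

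In the rest of this section $\tau=t_1/2$ and $N$ is large. All bounds are uniform in $\theta\in\Theta$ and $t\in[\tau,T]$. The constants $C,c>0$ do not depend on $N$ or $\varepsilon$, whereas $C_\varepsilon,c_\varepsilon$ and the symbols $o,O$ refer to a fixed $\varepsilon$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-p})$ for every $p$, and similarly with $k$ or $\Psi_N$ in place of $N$.

The proof rests on two lemmas. The first concerns the observed information. Write $\Pi A_1u=\sum_{k\le N}(u,A_1^*\varphi_k)\varphi_k$. By (2.2) and Proposition 2.1, for every $q$,

$$E\|\Pi A_1u(t)\|^2\le C\Psi_N.\tag{3.3}$$

**LEMMA 3.3.** *Let $q\ge-1$.*

(a) *For each $\eta\in(0,1)$ and each sufficiently small $\varepsilon$, $P(|S(t)|^2<v_N)=O(\Psi_N^{-\infty})$.*

(b) $E\big|\,\|\Pi A_1u(t)\|^2-I_N(\theta(t))\big|=o(\Psi_N)$.

PROOF. Let $\Sigma$ be the covariance matrix of the Gaussian vector $S(t)$. Proposition 2.1(b), Lemma A.2(b) and the Cauchy–Schwarz inequality give

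$$|\operatorname{tr}\Sigma-I_N(\theta(t))|\le(C\sqrt\varepsilon+o(1))\Psi_N,\qquad \|\Sigma\|\le C_\varepsilon\max(1,N^q).\tag{3.4}$$

Consequently,

$$\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma\le C_\varepsilon\Psi_N^2/\min(N,\Psi_N).$$

Whatever the mean of $S(t)$, for $z>0$,

$$Ee^{-z|S(t)|^2}\le\det(1+2z\Sigma)^{-1/2}\le\exp(-z\operatorname{tr}\Sigma+z^2\operatorname{tr}\Sigma^2).$$

For small $\varepsilon$, (3.4) gives $\operatorname{tr}\Sigma-v_N\ge\eta I_N/2$. Markov's inequality, optimized in $z$, yields

$$P(|S(t)|^2<v_N)\le\exp\big(-c_\varepsilon\eta^2\min(N,\Psi_N)\big).$$

Since $\Psi_N$ grows at most polynomially in $N$, this proves (a).

By (3.1), $|ES(t)|\le\|A_1\Pi\bar u(t)\|\le C$. Hence

$$\operatorname{Var}|S(t)|^2\le2\operatorname{tr}\Sigma^2+C\|\Sigma\|=o(\Psi_N^2).$$

Proposition 2.1 and Lemma A.2(b) also give

$$E\Big\|\Pi A_1u(t)-\sum_kS_k(t)\varphi_k\Big\|^2\le(C\varepsilon+o(1))\Psi_N.$$

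With (3.4), these estimates bound the left side of (b) by $(C\sqrt\varepsilon+o(1))\Psi_N$. That side does not depend on $\varepsilon$, so (b) follows. □

The second lemma replaces a change of coefficient by a finite-dimensional shift of the noise. Put $\rho=N^{2m/d}$.

**LEMMA 3.4.** *Let $\theta$ and $\tilde\theta=\theta+g$ belong to $\Theta$, with $g=0$ outside $[t',t'']\subset[\tau,T]$. Let $u$ solve* (2.1) *with coefficient $\theta$ under $P$. There is a progressively measurable $\Pi H$-valued process $b$, vanishing before $t'$, such that*

$$\Lambda(t)=\exp\Big(\int_0^t(b,dW)-\frac12\int_0^t\|b\|^2ds\Big)$$

*is a martingale and the observations have law $P_{\tilde\theta}$ under $\tilde P=\Lambda(T)P$. Moreover,*

$$\tilde E\|b\|_{\mathcal H}^2\le C\Psi_N\|g\|_{L_2}^2.\tag{3.5}$$

*If $q\ge-1$, there are positive numbers $\delta_N\to0$, independent of $\theta$ and $g$, such that*

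$$\tilde E\Big|\|b\|_{\mathcal H}^2-\int_0^Tg(t)^2I_N(\tilde\theta(t))\,dt\Big|\le\delta_N\Psi_N\|g\|_{L_2}^2,\tag{3.6}$$

$$\tilde E\int_{t''+\Delta}^T\|b\|^2dt\le\delta_N\Psi_N\|g\|_{L_2}^2\,e^{-c\rho\Delta},\qquad 0\le\Delta\le T-t''.\tag{3.7}$$

PROOF. *Step 1: the unobserved block.* By (2.3), for $z\in QH^m$,

$$2(A(a)z,z)=c_0\|z\|^2-(B(a)z,z)\le-c\|z\|_m^2\le-c\rho\|z\|^2.$$

The equation $z'=QA(\theta(t))z$ is therefore well posed in $QH$ in the variational sense. Its evolution family satisfies $\|V_\theta(t,s)\|\le e^{-c\rho(t-s)}$. Define

$$\mathcal K_\theta f(t)=\int_0^t\Pi A(\theta(t))V_\theta(t,s)Qf(s)\,ds.$$

The operator $\Pi A(a)Q$ is the adjoint of $QA(a)^*\Pi$. Its norm is at most $C\rho$, and its squared Hilbert–Schmidt norm is at most $CD_N$, where

$$D_N=\sum_{i=0,1}\sum_{k\le N}\|QA_i^*\varphi_k\|^2.$$

By Young's inequality and by integrating the squared kernel, we obtain, for operators on $\mathcal H$,

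$$\|\mathcal K_\theta\|\le C,\qquad \|\mathcal K_\theta\,g\|_{HS}^2\le C\rho^{-1}D_N\|g\|_{L_2}^2.\tag{3.8}$$

*Step 2: deterministic forcing.* For $\xi\in\mathcal H$, let $y_\theta[\xi]=\bar u_\theta+\mathcal G_\theta\xi$. This is the solution of $y'=A(\theta)y+\xi$, $y(0)=u_0$. With $y=y_\theta[\xi]$, define $z$ and $b[\xi]$ by

$$z'=Q\big(A(\tilde\theta)z+gA_1y\big),\quad z(0)=0,\qquad b[\xi]=\Pi\big(A(\tilde\theta)z+gA_1y\big).$$

Then $\tilde y=y+z$ solves $\tilde y'=A(\tilde\theta)\tilde y+\xi-b[\xi]$. Since $\Pi z=0$,

$$\tilde y=y_{\tilde\theta}\big[\xi-b[\xi]\big],\qquad \Pi\tilde y=\Pi y.\tag{3.9}$$

We also have $A(\tilde\theta)z+gA_1y=A(\theta)z+gA_1\tilde y$. This gives two expressions for $b$:

$$b[\xi]=g\Pi A_1y+\mathcal K_{\tilde\theta}(gA_1y)=g\Pi A_1\tilde y+\mathcal K_\theta(gA_1\tilde y).\tag{3.10}$$

*Step 3: the remainder.* Consider an affine map $\Phi[\xi]=\Phi_0+\dot\Phi\xi$ from $\mathcal H$ to $L_2((0,T);\Pi H)$. Call it *admissible* if $\dot\Phi$ is Hilbert–Schmidt and nonanticipating, so that $\dot\Phi\xi(t)=\int_0^t\phi(t,s)\xi(s)\,ds$ with a square-integrable kernel. We then set

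$$\Phi[W](t)=\Phi_0(t)+\int_0^t\phi(t,s)\,dW(s).$$

This process has a progressively measurable version, and

$$E\|\Phi[W]\|_{\mathcal H}^2=\|\Phi_0\|_{\mathcal H}^2+\|\dot\Phi\|_{HS}^2.$$

We estimate this quantity for $\Upsilon[\xi]=\mathcal K_\theta(gA_1y_{\tilde\theta}[\xi])$. By Proposition 2.1(a), $\|\Upsilon_0\|_{\mathcal H}^2\le C\|g\|_{L_2}^2$. Split the linear part as

$$\dot\Upsilon=\mathcal K_\theta\,(gQA_1\Pi\mathcal G_{\tilde\theta})+(\mathcal K_\theta\,g)(A_1Q\mathcal G_{\tilde\theta}).$$

By Proposition 2.1(b), the covariance matrix of the first $N$ modes is at most $C\operatorname{diag}(k^{-2m/d})$ on the support of $g$. Therefore

$$\|gQA_1\Pi\mathcal G_{\tilde\theta}\|_{HS}^2\le C\|g\|_{L_2}^2\sum_{k\le N}k^{-2m/d}\|QA_1\varphi_k\|^2.$$

By (2.2) and Proposition 2.1(a), $\|A_1Q\mathcal G_{\tilde\theta}\|\le CN^{m_1/d}\rho^{-1}$. Using (3.8), we get

$$E\|\Upsilon[W]\|_{\mathcal H}^2\le C\|g\|_{L_2}^2\Big(1+\sum_{k\le N}k^{-2m/d}\|QA_1\varphi_k\|^2+N^q\rho^{-2}D_N\Big).\tag{3.11}$$

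Note that $N^{q+1}\le C\Psi_N$. By (2.2), the bracket is $O(\Psi_N)$ for every $q$. By Lemma A.2(c), it is $o(\Psi_N)$ when $q\ge-1$.

If $\Upsilon$ is restricted to $t\ge t''+\Delta$, only $t-s\ge\Delta$ occurs in the kernel of $\mathcal K_\theta$. The right side of (3.11) then gains a factor $e^{-c\rho\Delta}$. All these estimates remain valid with $\theta$ and $\tilde\theta$ interchanged.

*Step 4: white-noise forcing.* By (3.3), (3.10) and Step 3, the map $\xi\mapsto b[\xi]$ is admissible. Set

$$b=b[W],\qquad \tilde W=W-\int_0^\cdot b\,ds.$$

Partition $[0,T]$ into finitely many intervals on each of which $E\int\|b\|^2<1$. Because $b$ is Gaussian, $E\exp(\frac12\int\|b\|^2)<\infty$ on each of them. By the piecewise Novikov condition [Karatzas and Shreve (1991), Corollary 3.5.14], $\Lambda$ is a martingale. Hence $\tilde W$ is a cylindrical Brownian motion under $\tilde P$.

Suppose that admissible maps satisfy $\Phi[\xi-b[\xi]]=\Phi'[\xi]$ for all $\xi\in\mathcal H$. Substitute $\xi=\sum_{i\le j}e_i\int_0^T(e_i,dW)$, where $\{e_i\}$ is an orthonormal basis of $\mathcal H$, and let $j\to\infty$ in $L_2(P;\mathcal H)$. We obtain $\Phi[W]-\dot\Phi b=\Phi'[W]$, that is, $\Phi[\tilde W]=\Phi'[W]$.

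Let $\tilde u$ be the solution with coefficient $\tilde\theta$ and noise $\tilde W$. Applying this observation to $\Pi\tilde y=\Pi y$ and to (3.10) gives

$$\Pi\tilde u=\Pi u,\qquad b=g\Pi A_1\tilde u+\Upsilon[\tilde W].$$

The first identity shows that the observations have law $P_{\tilde\theta}$ under $\tilde P$. The second gives (3.5)–(3.7), by Step 3, (3.3), Lemma 3.3(b) and the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 3.1. *Part* (i). We have

$$dx_k=(F_k+\theta S_k+e_k)\,dt+d(W,\psi_k),\qquad e_k=(u,QA(\theta)^*\psi_k).$$

By Lemma A.2(a) and Proposition 2.1, $E|e(t)|^2=O(N^{-\infty})$. Thus, on $[\tau,T]$,

$$\frac{S\cdot(dx-F\,dt)}{\max(|S|^2,v_N)}=\theta\,dt+dM+\zeta\,dt.$$

Here $M$ is a continuous martingale, and (3.1) gives $d\langle M\rangle\le dt/v_N$. The remaining drift satisfies

$$|\zeta|\le C\,\mathbf 1\{|S|^2<v_N\}+|e|v_N^{-1/2}.$$

By Lemma 3.3(a), $E\zeta(t)^2=O(\Psi_N^{-\infty})$.

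For $t\in[t_1,t_2]$, write correspondingly $\hat\theta^N(t)-\theta(t)=Z_1(t)+Z_2(t)+Z_3(t)$. The three terms are the kernel bias, the integral against $dM$, and the integral of $\zeta$. Taylor's formula, the Itô isometry and the Cauchy–Schwarz inequality give

$$|Z_1|\le Ch^\beta,\qquad EZ_2^2\le\varsigma^2:=\frac{\|R\|_{L_2}^2}{hv_N},\qquad E\sup_tZ_3^2=h^{-1}O(\Psi_N^{-\infty}).\tag{3.12}$$

Since $v_N\asymp\Psi_N$, part (i) follows.

*Part* (ii). Let $\theta$ be constant, equal to the midpoint of $J$. Choose $f\in C_0^\infty(\mathbb R)$ with $[f]_\beta\le1$ and $f(0)>0$. Put

$$g(s)=Lh^\beta f((s-t)/h),\qquad h=c\Psi_N^{-1/(2\beta+1)}.$$

For small $c$, Lemma 3.4 applies. The Kullback–Leibler divergence of $P_{\theta+g}$ from $P_\theta$ is at most

$$\tilde E\log\Lambda(T)=\tfrac12\tilde E\|b\|_{\mathcal H}^2\le C\Psi_Nh^{2\beta+1}\le C.$$

The two error probabilities of any test between these laws therefore have a sum bounded away from zero [Tsybakov (2009), Theorem 2.2]. Since the coefficients differ by $Lh^\beta f(0)$ at $t$, part (ii) follows.

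*Part* (iii), *upper bound.* From now on take

$$h=\Big(\frac{2\log I_N}{(2\beta+1)L^2I_N}\Big)^{1/(2\beta+1)}.$$

Then

$$r_N=\omega_\beta Lh^\beta,\qquad L^2h^{2\beta+1}I_N\sim2\log(1/h).\tag{3.13}$$

Choose the smooth kernel $R$ of Lemma A.3(b), so that $|Z_1|\le b_RLh^\beta$. Integration by parts shows that $Z_2$ is smooth in $t$.

The deterministic bound on $d\langle M\rangle$ implies $P(|Z_2(t)|>\varsigma z)\le2e^{-z^2/2}$. It also implies that every moment of $hZ_2'(t)/\varsigma$ is bounded. For $0<\lambda<1$, put $X(t)=\exp(\lambda Z_2(t)^2/(2\varsigma^2))$. This variable is bounded in $L_p(P)$ for $p<1/\lambda$, so Hölder's inequality gives

$$E\sup_{[t_1,t_2]}X\le EX(t_1)+\int_{t_1}^{t_2}E|X'(t)|\,dt\le C_\lambda/h.$$

Apply Jensen's inequality and let $\lambda\uparrow1$ to get $E\sup Z_2^2\le(2+o(1))\varsigma^2\log(1/h)$. By (3.12) and (3.13),

$$\Big(E\sup_{[t_1,t_2]}|\hat\theta^N-\theta|^2\Big)^{1/2}\le\Big(b_R+\frac{\|R\|_{L_2}}{\sqrt{1-\eta}}+o(1)\Big)Lh^\beta.$$

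By the choice of $R$ and $\eta$, the bracket can be made smaller than any number above $\omega_\beta$.

*Part* (iii), *lower bound.* Take $f$ as in Lemma A.3(a), with $f(0)>0$, and write $\|f\|_{L_2}^2=1-3\gamma$, $\gamma>0$. Choose $\ell$ such that $\operatorname{supp}f\subset[-\ell,\ell]$ and $\ell^\alpha\ge2\sup|f^{(K)}|$. Put

$$n=\Big\lfloor\frac{t_2-t_1}{3\ell h}\Big\rfloor,\qquad s_j=t_1+3\ell hj,\qquad g_j(t)=Lh^\beta f\Big(\frac{t-s_j}h\Big),\quad 1\le j\le n.$$

Choose $a_N\in J$ within $O(h^\beta)$ of a minimizer of $I_N(\cdot)$ and at distance at least $Lh^\beta\sup|f|$ from the endpoints of $J$. For $\sigma\in\{-1,0,1\}^n$, let

$$\theta_\sigma=a_N+\sum_j\sigma_jg_j,\qquad P_\sigma=P_{\theta_\sigma}.$$

The supports of the $g_j$ are at least $\ell h$ apart, so $\theta_\sigma\in\Theta$. By (2.4) and (3.13), uniformly in $j$ and $\sigma$,

$$\int g_j^2\,I_N(\theta_\sigma(t))\,dt\sim2(1-3\gamma)\log n.\tag{3.14}$$

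Let $\sigma^j$ be $\sigma$ with coordinate $j$ replaced by zero, and let $\mathcal J=\{j:\sigma_j\ne0\}$. We claim that, uniformly over $\sigma$ with $|\mathcal J|\ge n/2$,

$$\Big\|P_\sigma-\frac1{|\mathcal J|}\sum_{j\in\mathcal J}P_{\sigma^j}\Big\|_{TV}\longrightarrow0.\tag{3.15}$$

We use a truncated second moment argument, as in signal detection [Ingster and Suslina (2003)]. Let $u$ have coefficient $\theta_\sigma$ under $P$. For each $j\in\mathcal J$, apply Lemma 3.4 with $\tilde\theta=\theta_{\sigma^j}$. This produces $b_j,\Lambda_j,\tilde P_j,\tilde W_j$ on one probability space. Put $t_j''=s_j+\ell h$. Let $T_j$ be the first time $t$ at which one of the following inequalities holds, with $T_j=T$ if there is none:

$$\Lambda_j(t)\ge n^{1-\gamma},\qquad \int_0^t\|b_j\|^2\ge2(1-2\gamma)\log n,$$

$$\int_{t_j''}^t\|b_j\|^2\ge\delta_N^{1/2}\log n,\qquad \int_{t_j''+\rho^{-1/2}}^t\|b_j\|^2\ge\frac1N .$$

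An integral is read as zero until $t$ passes its lower limit.

By (3.6), (3.7), (3.14) and Markov's inequality, the $\tilde P_j$-probability that any of the last three inequalities ever holds tends to zero. For the first, write

$$\log\Lambda_j(t)=\int_0^t(b_j,d\tilde W_j)+\frac12\int_0^t\|b_j\|^2.$$

By Doob's inequality and (3.5), the martingale term reaches $\gamma\log n$ with $\tilde P_j$-probability $O(1/\log n)$. Hence $\tilde P_j(T_j<T)\to0$ uniformly.

Put $Y_j=\Lambda_j(T_j)$. The probability measures $Y_jP$ and $\tilde P_j$ agree on $\{T_j=T\}$, so their total variation distance tends to zero. We have $EY_j=1$ and $EY_j^2\le n^{1-\gamma}$.

For $i<j$, the product $Y_iY_j$ equals a stochastic exponential, of mean at most one, multiplied by

$$\exp\int_0^{T_i\wedge T_j}(b_i,b_j)\,dt.$$

The process $b_j$ vanishes before $s_j-\ell h$, and $s_j-\ell h\ge t_i''+\ell h(j-i)$. The stopping rules and the Cauchy–Schwarz inequality give

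$$EY_iY_j\le\exp(\sqrt2\,\delta_N^{1/4}\log n)=n^{o(1)}.$$

If $\ell h(j-i)\ge\rho^{-1/2}$, they give the stronger bound

$$EY_iY_j\le\exp\sqrt{2N^{-1}\log n}=1+o(1).$$

The remaining pairs form a fraction $O(\rho^{-1/2})$ of all pairs. Since $n$ grows at most polynomially in $N$, $\rho^{-1/2}n^{o(1)}\to0$. Thus $|\mathcal J|^{-1}\sum_jY_j\to1$ in $L_2(P)$, which proves (3.15).

Fix an integer $p\geq1$ and apply (3.15) $p$ times. Uniformly in $\sigma\in\{-1,1\}^n$, the law $P_\sigma$ is within $o(1)$ of the average of $P_{\sigma^{\mathcal I}}$ over all $p$-element sets $\mathcal I$. Here $\sigma^{\mathcal I}$ has the coordinates in $\mathcal I$ replaced by zero.

For any estimator $\check\theta$, the events

$$\mathcal E_\sigma=\big\{|\check\theta(s_j)-\theta_\sigma(s_j)|<Lh^\beta f(0)\text{ for all }j\big\},\qquad\sigma\in\{-1,1\}^n,$$

are disjoint. For fixed $\mathcal I$, the vector $\sigma^{\mathcal I}$ takes $2^{n-p}$ values, so $\sum_\sigma P_{\sigma^{\mathcal I}}(\mathcal E_\sigma)\le2^{n-p}$. It follows that

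$$2^{-n}\sum_\sigma P_\sigma(\mathcal E_\sigma)\le2^{-p}+o(1).$$

The minimax risk is therefore at least $(1-2^{-p}-o(1))(Lh^\beta f(0))^2$. Let $N\to\infty$, then $p\to\infty$, and finally let $f(0)$ approach $\omega_\beta$. By (3.13), this completes the proof. □

## 4. Examples

Let $G=(0,1)$, $\varphi_k(x)=\sqrt2\sin(\pi kx)$ and $J=[a_-,a_+]\subset(0,\infty)$. For functions $p>0$ and $w$, smooth on $[0,1]$, consider

$$du=\big[\theta(t)(p(x)u_x)_x+w(x)u_x-u\big]dt+dW$$

with zero initial and boundary values. In general the operators do not commute and the sine modes are coupled. Condition (E) holds with $\mathcal L=-\partial_x^2$ and $q=2$. The pointwise minimax rate is therefore $N^{-6\beta/(2\beta+1)}$.

The choice $p\equiv1$, $w\equiv0$ is the example of Huebner and Lototsky (2000a). For $\beta=4$, their bound $N^{-24/17}$ improves to $N^{-8/3}$, which is optimal.

To evaluate the constant, note that $B(a)+2aA_1$ is multiplication by a bounded function. Hence

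$$(B(a)^{-1}A_1\varphi_k,A_1\varphi_k)=\frac1{2a}\int_0^1p\,(\varphi_k')^2dx+O(1).$$

With $\bar p=\int_0^1p$, this gives $I_N\sim\pi^2\bar pN^3/(6a_+)$. For Lipschitz coefficients ($\beta=1$), Theorem 3.1(iii) becomes

$$\inf_{\check\theta}\sup_{\theta\in\Theta}E\sup_{[t_1,t_2]}|\check\theta-\theta|^2\sim\frac1{N^2}\Big(\frac{18La_+\log N}{\pi^2\bar p}\Big)^{2/3}.$$

For a critical example, take $du=(\Delta u+\theta(t)V_0(x)u)\,dt+dW$ on a smooth bounded planar domain, with zero initial and boundary values. Observe it in the eigenbasis of the Dirichlet Laplacian. Here $V_0\not\equiv0$ is smooth and may change sign or vanish on an open set. Then $q=-1$, and the pointwise minimax rate is $(\log N)^{-2\beta/(2\beta+1)}$.

We have not determined the exact constant for the pointwise risk. Estimation at the endpoints of $[0,T]$ and data-driven choice of the bandwidth are also not treated.

## APPENDIX

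**Elliptic and parabolic estimates.** Under (D), (2.2) and (2.3) are immediate. Under (E), elliptic regularity and interpolation [Lions and Magenes (1972)] give

$$H^{2m}=W_2^{2m}\cap\mathring W_2^m,\qquad H^j=\mathring W_2^j\ \ (0\le j\le m),\qquad H^j\subset W_2^j\ \ (0\le j\le2m),$$

for integer $j$, where $W_2^j$ are the usual Sobolev spaces. Thus a smooth differential operator $D$ of order at most $j\le2m$ satisfies

$$\|Dw\|\le C\|w\|_j,\qquad\|Dw\|_{-m}\le C\|w\|_{j-m},\qquad w\in H^{2m}.\tag{A.1}$$

For the second bound, integrate by parts when $j\ge m$. When $j<m$, dualize $D^*:\mathring W_2^m\to\mathring W_2^{m-j}$. This gives (2.2). Gårding's inequality and elliptic regularity give (2.3).

The operators $A(\theta(t))-c_0$ are uniformly sectorial with common domain $H^{2m}$. They are Hölder continuous in $t$, uniformly over $\Theta$. The Sobolevskii–Tanabe theorem [Pazy (1983), Sections 5.6 and 5.7] gives

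$$\|U(t,s)w\|\le C\|w\|,\qquad\|U(t,s)w\|_{2m}\le C\min\Big(\|w\|_{2m},\frac{\|w\|}{t-s}\Big).\tag{A.2}$$

It also gives $\partial_sU(t,s)w=-U(t,s)A(\theta(s))w$ for $w\in H^{2m}$, and shows that $\mathcal G_\theta\xi$ is a classical solution for $\xi\in C_0^\infty((0,T);H)$.

PROOF OF PROPOSITION 2.1. For $t\in[0,T]$, put $a=\theta(t)$, $B=B(a)$ and

$$\Xi(s)=2A(\theta(s))+B=c_0+A(a)-A(a)^*+2(\theta(s)-a)A_1.$$

The difference $A(a)-A(a)^*$ vanishes under (D). Under (E) it has order at most $2m-1$, because the coefficients are real. Hence, for each $\delta>0$, there is $\Delta>0$, independent of $\theta$ and $t$, such that

$$\|\Xi(s)w\|\le\delta\|Bw\|+C_\delta\|w\|,\qquad|s-t|\le\Delta.\tag{A.3}$$

(a) The bound on $\bar u$ follows from (A.2) under (E), and from the explicit formula for its modes under (D). Let $w=\mathcal G_\theta\xi$ with $\xi\in C_0^\infty((0,T);H)$. By (A.3) with a small $\delta$, on $[t,t+\Delta]$,

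$$\frac d{ds}(Bw,w)=(\Xi w-Bw+2\xi,Bw)\le-\tfrac12\|Bw\|^2+C\|w\|^2+C\|\xi\|^2.$$

Also $\sup_s\|w(s)\|\le C\|\xi\|_{\mathcal H}$. Integrate over $\lceil T/\Delta\rceil$ successive intervals, using (2.3) at their endpoints. This proves (a) for smooth $\xi$, and the general case follows by density.

(b) Let $t\ge\tau$ and $v(s)=U(t,s)^*f$. The variance is $\mathsf v=\int_0^t\|v\|^2ds$. Dualizing (A.2) gives

$$\|v(s)\|_{-2m}+(t-s)\|v(s)\|\le C\|f\|_{-2m}.\tag{A.4}$$

We have $v\in L_2(H)$ and $v'=-A(\theta)^*v\in L_2(H^{-2m})$. The chain rule in the intermediate space $H^{-m}$ yields

$$\frac d{ds}(B^{-1}v,v)=\|v\|^2-(v,\Xi B^{-1}v).$$

Therefore

$$\mathsf v-(B^{-1}f,f)=-(B^{-1}v(0),v(0))+\int_0^t(v,\Xi B^{-1}v)\,ds.$$

By (A.4), the first term on the right and the integral over $s<t-\Delta$ are at most $C_\delta\|f\|_{-2m}^2$ in absolute value. For $s\ge t-\Delta$, (A.3) and (A.4) bound the integrand by $2\delta\|v\|^2+C_\delta\|f\|_{-2m}^2$. Thus

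$$|\mathsf v-(B^{-1}f,f)|\le2\delta\,\mathsf v+C_\delta\|f\|_{-2m}^2.$$

Taking $\delta=1/4$ gives $\mathsf v\le C\|f\|_{-m}^2$. Substituting this on the right gives the second assertion. □

**Eigenfunctions and test functions.** We use the leading term of the local Weyl law [Hörmander (1968); Safarov and Vassiliev (1997), Sections 1.2 and 1.8]. Let $\mathscr P_D$ denote the principal symbol of $D$.

**PROPOSITION A.1.** *Assume* (E), *and let $\mathcal L\varphi_k=\lambda_k\varphi_k$. Let $D$ be a differential operator of order $j$ with coefficients in $C_0^\infty(G)$, or the identity. Then*

$$\lim_{\lambda\to\infty}\lambda^{-d-2j}\sum_{\lambda_k\le\lambda^{2m}}\|D\varphi_k\|^2=(2\pi)^{-d}\int_{\{\mathscr P_{\mathcal L}\le1\}}|\mathscr P_D|^2\,dx\,d\xi.$$

*In particular, $\lambda_k\sim ck^{2m/d}$ for some $c>0$.*

**LEMMA A.2.** *Assume* (D) *or* (E), *let $q\ge-1$, and put $f_k=\Pi A_1^*\psi_k$. All sums below run over $k\le N$.*

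(a) *$\max_k\|QD\psi_k\|=O(N^{-\infty})$ for $D\in\{A_0^*,A_1^*,A_1\}$.*

(b) *We have*

$$\sum\|A_1^*\varphi_k-f_k\|_{-m}^2\le(C\varepsilon+o(1))\Psi_N,\qquad\sum\|f_k\|_{-2m}^2=o(\Psi_N),$$

$$\Big\|\sum c_kf_k\Big\|_{-m}^2\le C_\varepsilon\max(1,N^q)|c|^2,\qquad c\in\mathbb R^N.$$

(c) *$\sum\|QA_i^*\varphi_k\|^2=o(N^{1+4m/d})$ for $i=0,1$, and $\sum k^{-2m/d}\|QA_1\varphi_k\|^2=o(\Psi_N)$.*

(d) *$I_N(a)\asymp\Psi_N$ for large $N$, uniformly in $a\in J$.*

PROOF. Under (D), $\psi_k=\varphi_k$ and $f_k=\nu_k\varphi_k$ for $k\le N_\varepsilon$, and all assertions follow directly. Assume (E).

We begin with a standard commutator argument. Let $D$ have order $j$ and coefficients in $C_0^\infty(G)$. Its $i$-fold commutator $D_i$ with $\mathcal L$ has compactly supported coefficients and order at most $j+i(2m-1)$. By elliptic regularity,

$$|\lambda_l-\lambda_k|^i\,|(D\varphi_k,\varphi_l)|=|(D_i\varphi_k,\varphi_l)|\le C_{D,i}\,k^{(j+i(2m-1))/d}.$$

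Fix $\delta>0$. If $|l-k|\ge\delta k$ and $\max(k,l)$ is large, Proposition A.1 gives $|\lambda_l-\lambda_k|\ge c_\delta\max(k,l)^{2m/d}$. Since $i$ is arbitrary,

$$(D\varphi_k,\varphi_l)=O(\max(k,l)^{-\infty}),\qquad|l-k|\ge\delta k.\tag{A.5}$$

With $\delta=\varepsilon$, this gives $\|QD\varphi_k\|_{2m}=O(N^{-\infty})$ uniformly in $k\le N_\varepsilon$. Apply it to $\chi$, $A_i^*\chi$ and $A_1\chi$, and use $\psi_k=\chi\varphi_k-Q\chi\varphi_k$. We obtain (a), together with

$$\|f_k-A_1^*(\chi\varphi_k)\|=O(N^{-\infty}),\qquad k\le N_\varepsilon.\tag{A.6}$$

With $\delta=1/2$, (A.5) shows that $w=A_1^*(\chi\varphi_k)$ and $w=(1-\chi)\varphi_k$ both satisfy

$$c\|w\|^2-O(k^{-\infty})\le k^{-2r/d}\|w\|_r^2\le C\|w\|^2+O(k^{-\infty}),\qquad|r|\le2m.\tag{A.7}$$

Here $c$ and $C$ depend only on $m$ and $d$.

Next we show that, for $p\ge-1$ and $|r|\le2m$,

$$\sum_{k\le N}k^{p-2r/d}\|\varphi_k-\psi_k\|_r^2\le(C_p\varepsilon+o(1))\sum_{k\le N}k^p.\tag{A.8}$$

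The terms with $k>N_\varepsilon$ equal $k^p$, and their sum obeys this bound. For $k\le N_\varepsilon$, use $\varphi_k-\psi_k=(1-\chi)\varphi_k+Q\chi\varphi_k$, (A.7), and

$$\|(1-\chi)\varphi_k\|^2\le1-\|\chi\varphi_k\|^2.$$

By Proposition A.1, the arithmetic means of the right side converge to a number at most $C\varepsilon$. By summation by parts, its means with weights $k^p$ have the same limit, because $\sum k^p$ diverges. This proves (A.8).

Now combine (a), (2.2) and (A.8). The choice $(p,r)=(q,m_1-m)$ gives the first bound in (b). The choices $(4m/d,2m)$ and $(q,m_1)$ give (c), since the sums in (c) do not depend on $\varepsilon$.

By (A.6) and (A.7), $\|f_k\|_{-2m}^2\le C_\varepsilon k^{q-2m/d}$. This gives the second bound in (b). The third follows from (A.6) and from (A.1) for $D=A_1^*\chi$, because $\|\sum c_k\varphi_k\|_{m_1-m}^2=\sum k^qc_k^2$.

The upper bound in (d) follows from (2.2) and (2.3). For the lower bound, Proposition A.1 gives

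$$N^{-1-2m_1/d}\sum_{k\le N}\|A_1^*(\chi\varphi_k)\|^2\longrightarrow\gamma_\varepsilon.$$

As $\varepsilon\to0$, $\gamma_\varepsilon$ tends to a positive limit, because $\mathscr P_{A_1}\not\equiv0$. By (A.6), (A.7) and summation by parts,

$$\sum\|f_k\|_{-m}^2\ge(c\gamma_\varepsilon-o(1))\Psi_N.$$

Fix a small $\varepsilon$. The first bound in (b) then gives $\sum\|A_1^*\varphi_k\|_{-m}^2\ge c\Psi_N$, and (2.3) completes the proof. □

**Optimal recovery.** The last lemma is a form of the duality used by Donoho (1994). We include a proof because we need smooth kernels with compact support.

**LEMMA A.3.** *We have $0<\omega_\beta<\infty$. For every $\delta>0$:*

(a) *There is a compactly supported $f$ with $[f]_\beta\le1$, $\|f\|_{L_2}<1$ and $f(0)>\omega_\beta-\delta$.*

(b) *There are $\ell>0$, $b_R\ge0$ and a kernel $R\in C_0^\infty(-\ell,\ell)$ of order $K$ such that $b_R+\|R\|_{L_2}\le\omega_\beta+\delta$ and*

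$$\Big|\int Rf-f(0)\Big|\le b_R[f]_\beta$$

*for every $f$ on $[-\ell,\ell]$ with $[f]_\beta<\infty$.*

PROOF. On each unit interval, $\|f\|_{C^K}\le C(\|f\|_{L_2}+[f]_\beta)$. Hence $\omega_\beta$ is finite, and it is clearly positive. For (a), multiply a nearly extremal function by $\phi(\cdot/\ell)$, where $\phi\in C_0^\infty$ and $0\le\phi\le1=\phi(0)$. The product has seminorm at most $1+O(\ell^{-\alpha})$. Take $\ell$ large and divide by a constant slightly greater than one.

For (b), let $\omega(\ell)$ be the supremum defining $\omega_\beta$, taken over functions on $[-\ell,\ell]$. By the Arzelà–Ascoli theorem, $\omega(\ell)\to\omega_\beta$ as $\ell\to\infty$. Equip pairs of functions with the seminorm $\max([f_1]_\beta,\|f_2\|_{L_2})$. The functional $(f,f)\mapsto f(0)$ has norm $\omega(\ell)$ on the diagonal. A Hahn–Banach extension gives

$$f(0)=\mu(f)+\int Rf,\qquad|\mu(f)|\le b_R[f]_\beta,\qquad b_R+\|R\|_{L_2}\le\omega(\ell).$$

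Testing with polynomials of degree at most $K$ shows that $R$ has order $K$. Approximate $R$ in $L_2$ by functions in $C_0^\infty(-\ell,\ell)$ with the same moments up to order $K$. By Taylor's formula, this changes $b_R$ arbitrarily little. □

## REFERENCES

Altmeyer, R. and Reiß, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* **31** 1–38.

Altmeyer, R., Tiepner, A. and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* **52** 1307–1333.

Cialenco, I. (2018). Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* **21** 309–329.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

Guo, Z., Cialenco, I. and Zhong, M. (2026). Identification of diffusion and reaction functions from stochastic diffusion-reaction PDEs. arXiv:2612.29595.

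Hörmander, L. (1968). The spectral function of an elliptic operator. *Acta Math.* **121** 193–218.

Huebner, M. and Lototsky, S. (2000a). Asymptotic analysis of a kernel estimator for parabolic SPDE's with time-dependent coefficients. *Ann. Appl. Probab.* **10** 1246–1258.

Huebner, M. and Lototsky, S. (2000b). Asymptotic analysis of the sieve estimator for a class of parabolic SPDEs. *Scand. J. Statist.* **27** 353–370.

Huebner, M., Lototsky, S. and Rozovskii, B. L. (1997). Asymptotic properties of an approximate maximum likelihood estimator for stochastic PDEs. In *Statistics and Control of Stochastic Processes* 139–155. World Scientific.

Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* **103** 143–163.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

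Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications* I. Springer.

Lototsky, S. V. and Rozovskii, B. L. (1999). Spectral asymptotics of some functionals arising in statistical inference for SPDEs. *Stochastic Process. Appl.* **79** 69–94.

Pasemann, G. and Reiß, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

Pazy, A. (1983). *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer.

Safarov, Yu. and Vassiliev, D. (1997). *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators.* Amer. Math. Soc.

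Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
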